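# Joint asymptotic expansion of the Hurst estimators over many sample sizes

Claude

*Autonomous unpublished manuscript*

*Summary.* The second-order difference estimator of the Hurst coefficient is computed from one path of a fractional Brownian motion at $d$ sample sizes of order $n$. For consecutive sample sizes, the estimators are jointly asymptotically normal in total variation if and only if $d=o(n^{1/2})$, and the limiting distance at the threshold is found. For randomly chosen sample sizes, the threshold is $n^{2/3}$. Both thresholds come from three-term linear relations among the sample sizes.

*Keywords and phrases.* Hurst coefficient, fractional Brownian motion, Edgeworth expansion, total variation, arithmetic progression, Malliavin calculus.

## 1 Introduction

Consider a fractional Brownian motion $B$ on a fixed interval $[0,T]$, with Hurst coefficient $H\in(0,1)$. For an integer $m\ge2$, put
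$$V_m=\sum_{j=1}^{m-1}\big(B_{(j+1)T/m}-2B_{jT/m}+B_{(j-1)T/m}\big)^2,\qquad
\widehat H_m=0\vee\Big(\frac12-\frac1{2\log2}\log\frac{V_{2m}}{V_m}\Big)\wedge1 .$$
This estimator is due to Istas and Lang [8] and Benassi et al. [1]. Mishura, Yamagishi and Yoshida [12] obtained the Edgeworth expansion of $\sqrt n(\widehat H_n-H)$, uniformly over measurable test functions.

Since $T$ is fixed, passing from $n$ to $n+1$ replaces the whole grid. Thus $\widehat H_n,\widehat H_{n+1},\dots$ remain different statistics even in the limit. We ask how many of them can be treated together as a normal vector.

The answer depends on the arithmetic of the sample sizes. A relation $k_1m_1+k_2m_2+k_3m_3=0$ with small nonzero integers $k_i$ can add a term of order $n^{-1/2}$ to the joint cumulant of three normalized estimators. The simplest example is an arithmetic progression. An interval of length $d$ contains about $d^2$ related triples, and a random set of $d$ integers in $[n,2n)$ about $d^3/n$. We show in both cases, for every $H$, that normality is lost when this number reaches the order $n$.

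Joint normality for a fixed number of dilations of one grid is classical; see Kent and Wood [10] and Coeurjolly [5]. Yamagishi [18] extended [12] to stochastic differential equations. For vectors in a Wiener chaos, Tudor and Yoshida [17] gave an asymptotic expansion, Herry, Malicet and Poly [7] proved smooth convergence of the densities, and Chen, Chen and Liu [4] found its optimal rate. In all these works the dimension is fixed.

The closest analogue of our result is the transition from Wishart to Gaussian matrices. It was located by Jiang and Li [9] and Bubeck et al. [2], and its profile was computed by Rácz and Richey [16] from the explicit Wishart density. Related triples play the role that triangles play in [2]. As no explicit density is available here, we use integration by parts under a truncation, as in [12]. That step is only a tool. The contribution of this paper is the arithmetic description of the cumulants and the two thresholds that follow from it.

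The results are stated in Section 2 and proved in Section 3. Section 4 evaluates the constant for Brownian motion.

## 2 Asymptotic expansion for $(\widehat H_m)_{m\in S}$

By self-similarity we take $T=1$. Fix $H\in(0,1)$ and put $\alpha=2H+1$. Positive constants $C,c$ may depend on $H$, and $n$ is always sufficiently large. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\langle x\rangle=1\vee|x|$. The distance $d_{TV}$ is the supremum over Borel sets. The density of $N(0,\Sigma)$ is $\phi(\cdot;0,\Sigma)$, and $\Phi$ is the standard normal distribution function.

Let $\mathbb I_n=\{n,\dots,2n-1\}$, $S\subset\mathbb I_n$ and $d=\#S$. Define
$$U_m=\sqrt n\Big(\frac{V_m}{E[V_m]}-1\Big),\quad M_m=U_m-U_{2m},\quad Z_m=(2\log2)\sqrt n\,(\widehat H_m-H).$$
Write $M_S=(M_m)_{m\in S}$ and $Z_S=(Z_m)_{m\in S}$, and let $\Sigma_S$ be the covariance matrix of $M_S$.

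**Proposition 2.1.** *There is $c_0\in(0,1]$ such that, if $d\le c_0n^{2/3}$, then $\Sigma_S\ge cI$ and $d_{TV}(Z_S,M_S)\le C\sqrt{d/n}$.*

See Section 3.4 for the proof. To a centered vector $F$ with identity covariance we attach
$$\kappa_{ijk}=E[F_iF_jF_k],\qquad q(x)=\frac16\sum_{i,j,k}\kappa_{ijk}(x_ix_jx_k-3\delta_{ij}x_k),\qquad\sigma=\frac{|\kappa|}{\sqrt6}.\tag{2.1}$$
For $F=\Sigma_S^{-1/2}M_S$ we write $q_S$ and $\sigma_S$. The Edgeworth density is $p_S(z)=\{1+q_S(\Sigma_S^{-1/2}z)\}\phi(z;0,\Sigma_S)$. Put
$$\Delta(S)=d_{TV}\big(Z_S,N(0,\Sigma_S)\big),\qquad\mathcal E(S)=\sup_{|f|\le1}\Big|E[f(Z_S)]-\int fp_S\,dz\Big|,$$
where $f$ is measurable and $\Delta(\emptyset)=0$. Let $\Delta^*(S)$ be the infimum of the distance from $Z_S$ to all Gaussian laws. Both $\Delta$ and $\Delta^*$ increase with $S$. Our main result is as follows.

**Theorem 2.2.** *There is a constant $\lambda_H\in(0,\infty)$ with the following property. Let $S=\{n,\dots,n+d-1\}$ with $d\le n$, $d\to\infty$ and $d/\sqrt n\to\tau\in[0,\infty]$. Then*
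$$\lim\Delta(S)=\lim\Delta^*(S)=2\Phi(\lambda_H\tau/2)-1 .$$
*If $\tau=0$, then $\Delta(S)\sim\lambda_Hd/\sqrt{2\pi n}$ and $\mathcal E(S)=o(d/\sqrt n)$. If $0<\tau<\infty$, then $\liminf\mathcal E(S)>0$.*

The constant $\lambda_H$ is given by (3.5). Thus no choice of mean or covariance moves the threshold, and neither does the Edgeworth term.

For a general set, we count relations with weights. For $k\in\mathbb Z^3$ and $\mathbf m\in\mathbb I_n^3$, let
$$\omega(k)=\Big(\max_i\langle k_i\rangle\,\min_i\langle k_i\rangle\Big)^{-\alpha},\qquad
\Omega(\mathbf m)=\sum_{\substack{k\cdot\mathbf m=0\\k_1k_2k_3\ne0}}\omega(k),\qquad\mathcal A(S)=\sum_{\mathbf m\in S^3}\Omega(\mathbf m)^2 .$$

**Theorem 2.3.** *If $d\le c_0n^{2/3}$, then*
$$\mathcal E(S)\le C\Big(\sqrt{d/n}+d^{3/2}/n+\sigma_S^{3/2}\Big),\qquad\sigma_S^2\le\frac Cn\min\big\{d^2,\ \mathcal A(S)+d^{3/2}\big\}.$$
*In particular, $\Delta(S)\to0$ if $d=o(n^{1/2})$, and also if $d=o(n^{2/3})$ and $\mathcal A(S)=o(n)$.*

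**Theorem 2.4.** *Let $S$ contain each element of $\mathbb I_n$ independently with probability $\rho=\rho_n$. Then $\Delta(S)\to0$ in probability if and only if the expected size $\rho n$ is $o(n^{2/3})$.*

## 3 Proof

### 3.1 Preliminary lemmas

Let $\mathsf g(m,l)=(\gcd(m,l)/n)^\alpha$. The quantity $\Omega$ resembles the figure of merit of a lattice rule, and (c) below adapts the averaging argument of that theory [13, Chapter 5].

**Lemma 3.1.**

*(a) For $\mathbf m\in\mathbb I_n^3$ and $R\ge1$, the sum of $\omega(k)$ over $k\cdot\mathbf m=0$, $|k|_\infty\ge R$ is at most $CR^{-2H}$. In particular, $\Omega\le C$.*

*(b) $\Omega(m,m,l)\le C\mathsf g(m,l)$ and $\sum_{l\in\mathbb I_n}\mathsf g(m,l)^2\le C$.*

*(c) $\sum_{\mathbf m\in\mathbb J^3}\Omega(\mathbf m)\le C(\#\mathbb J)^2$ for every interval $\mathbb J\subset\mathbb I_n$.*

*Proof.* (a) We have $\omega(k)\le\langle k_3\rangle^{-\alpha}(\langle k_1\rangle^{-\alpha}+\langle k_2\rangle^{-\alpha})$, and two coordinates of a solution determine the third. So the solutions with a given $k_3$ contribute at most $C\langle k_3\rangle^{-\alpha}$. The same holds for $k_1$ and $k_2$, and (a) follows by summation.

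(b) For $\mathbf m=(m,m,l)$, the integer $k_3$ is a nonzero multiple of $m/\gcd(m,l)$. This gives the first bound. The sum over $l$ is at most $\sum_{g\mid m}(2n/g)(g/n)^{2\alpha}\le C\sum_{j\ge1}j^{1-2\alpha}$.

(c) Since $\omega(k)\le\sum_{i<j}|k_ik_j|^{-\alpha}$, it suffices by symmetry to treat the weight $|k_1k_2|^{-\alpha}$. Given $k_1,k_2,m_1,m_3$, the congruence $k_1m_1+k_2m_2\equiv0\pmod{m_3}$ has at most $1+\#\mathbb J\gcd(k_2,m_3)/n$ solutions $m_2\in\mathbb J$. Moreover $\sum_{m_3<2n}\gcd(k_2,m_3)\le2n\,\nu(k_2)$, where $\nu$ counts divisors. The claim follows from $\sum_{k\ge1}\nu(k)k^{-\alpha}<\infty$. ∎

Let $w(x)=w(1)|x|^{-\alpha}$, normalized by $\int_{\mathbb R}\sin^4(\pi x)w(x)dx=1$. Put
$$\psi_s(x)=s^{2H}\sin^4(\pi x/s),\qquad\varphi_{s,k}=\psi_s-1_{\{k\text{ even}\}}\psi_{2s}.$$
For $s\in[1,2]^3$ and $k\in\mathbb Z^3$ with $k\cdot s=0$, write $y_i=k_is_i$ and
$$\mu(s;k)=8\int\varphi_{s_1,k_1}(x)\,\varphi_{s_2,k_2}(x+y_1)\,\varphi_{s_3,k_3}(x)\,w(x)w(x+y_1)w(x-y_3)\,dx.\tag{3.1}$$

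**Lemma 3.2.**

*(a) Uniformly in $m,l\in[n,4n]$,*
$$E[U_mU_l]=2\sum_{N\in m\mathbb Z\cap l\mathbb Z}\int\psi_{m/n}(x)\psi_{l/n}(x)w(x)w(x+N/n)\,dx+O(n^{-1}),$$
*and the $N$-th term is $O(\langle N/n\rangle^{-\alpha})$.*

*(b) Uniformly in $\mathbf m\in\mathbb I_n^3$,*
$$\sqrt n\,E[M_{m_1}M_{m_2}M_{m_3}]=\sum_{k\cdot\mathbf m=0}\mu(\mathbf m/n;k)+O(n^{-1}).$$

*(c) $\mu(s;k)$ is continuous in $s$ and invariant under simultaneous permutations of $s$ and $k$. Moreover $|\mu(s;k)|\le C\omega(k)$.*

*Proof.* Let $m_i\in[n,4n]$ and $s_i=m_i/n$. Extend $B$ to $\mathbb R$, and let $\zeta_i(t)$ be its centered second difference at $t$ with step $1/m_i$, scaled to variance one. By the spectral representation of $B$, $E[\zeta_i(t)\zeta_j(0)]=r_{ij}(nt)$, where $r_{ij}$ is the Fourier transform of
$$h_{ij}=\sqrt{\psi_{s_i}\psi_{s_j}}\;w,\qquad0\le h_{ij}(x)\le C\langle x\rangle^{-\alpha}.$$
Also $|r_{ij}(u)|\le C\langle u\rangle^{2H-4}$, because $r_{ij}$ is a bounded multiple of a fourth-order difference of $|u|^{2H}$. By Wick's formula,
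$$\sqrt n\,E[U_{m_1}U_{m_2}U_{m_3}]=\frac{8n^2}{\prod_i(m_i-1)}\sum r_{12}(n(t_1-t_2))\,r_{23}(n(t_2-t_3))\,r_{31}(n(t_3-t_1)),$$
summed over $t_i\in m_i^{-1}\mathbb Z\cap(0,1)$. The sum is $O(n)$. If we allow $t_1=0$ and let $t_2,t_3$ run over their whole lattices, it changes by at most $C\sum_{j\ge1}j^{2H-3}\le C$.

As a function of $(n(t_2-t_1),n(t_3-t_1))$, the summand has at $(y_2,y_3)$ the Fourier transform
$$\int h_{31}(x)h_{12}(x+y_1)h_{23}(x-y_3)\,dx,\qquad y_1=-y_2-y_3.\tag{3.2}$$
The bounds on $r_{ij}$ and $h_{ij}$ justify Poisson summation in $(t_2,t_3)$. It produces the frequencies $y_i=N_i/n$ with $N_i\in m_i\mathbb Z$, $i=2,3$. The sum over $t_1$ then retains those with $N_2+N_3\in m_1\mathbb Z$. So, up to $O(n^{-1})$, we obtain $8$ times the sum of (3.2) over $N_i\in m_i\mathbb Z$ with $N_1+N_2+N_3=0$.

Since $\psi_{s_i}$ is invariant under translation by $y_i$, the integrand of (3.2) is that of (3.1) with $\psi$ in place of $\varphi$. The variable $U_{2m}$ contributes only at even multiples of $m$, and (b) follows. The same computation with two factors gives (a).

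For (c), note that $\mu/8$ is a signed sum of at most eight integrals (3.2). This gives symmetry and continuity. The points $0,-y_1,y_3$ have mutual distances $|y_1|,|y_2|,|y_3|$. Split $\mathbb R$ into three cells according to the nearest of these points. This bounds (3.2) by $C\sum_{i<j}\langle k_i\rangle^{-\alpha}\langle k_j\rangle^{-\alpha}$. As $k\cdot s=0$, the two largest $|k_i|$ are comparable, so the bound is at most $C\omega(k)$. ∎

### 3.2 Cumulants of $M_S$

In this subsection $d\le n^{2/3}$.

#### 3.2.1 Quadratic formulas

Let $\theta_s=\varphi_{s,0}w$ and
$$a_H=2\sum_{k\ne0}\int\varphi_{1,k}(x)^2w(x)w(x+k)\,dx\in(0,\infty),\qquad b_H=2\int\theta_1^2\,dx .$$
For $s\in[1,2]$ we have $|\theta_s|\le C\langle x\rangle^{-\alpha}$ and $|\partial_s\theta_s|\le C\langle x\rangle^{1-\alpha}$. Interpolation between these bounds gives
$$\|\theta_s-\theta_{s'}\|_{L^2}^2\le C|s-s'|^{1+H}.\tag{3.3}$$
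Define $\Theta:\mathbb R^S\to L^2(\mathbb R)$ by $\Theta v=\sum_mv_m\theta_{m/n}$.

**Lemma 3.3.**

*(a) The covariance matrices of $(U_m)_{m\in S\cup2S}$ and of $M_S$ are at least $cI$.*

*(b) $\|\Theta\Sigma_S^{-1/2}\|\le C$, and the squared Hilbert–Schmidt norm of $\Theta\Sigma_S^{-1/2}$ is at most $Cd^{1/(2+H)}$.*

*(c) If $S=\{n,\dots,n+d-1\}$ and $d=O(\sqrt n)$, then $(1-o(1))\Sigma^*\le\Sigma_S\le(1+o(1))\Sigma^*$, where $\Sigma^*=a_HI+b_H\mathbf 1\mathbf 1^\top$.*

*Proof.* (a) Let $v$ vanish outside $S\cup2S$. By Lemma 3.2(a), the variance of $\sum v_mU_m$ is $\sum_NQ_N^2+O(d/n)|v|^2$. Here $Q_N$ is the norm of $\sum_{m\mid N}v_m\psi_{m/n}$ in $L^2(2w(x)w(x+N/n)dx)$. For $N\in S\cup2S$, only $m=N,N/2,N/3$ can occur, and each $\psi_{m/n}$ that occurs has norm between $c$ and $C$. Hence
$$|v_N|\le C\big(Q_N+|v_{N/2}|+|v_{N/3}|\big).$$
The last two terms vanish for $N<2n$, and their indices are below $2n$ for $N<4n$. Thus $|v|^2\le C\sum_NQ_N^2$. The claim for $M_S$ follows because $S\cap2S=\emptyset$.

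(b) Lemma 3.2(a) gives $\Sigma_S=2\Theta^*\Theta+\Sigma'+O(d/n)$ in operator norm. The first term comes from $N=0$. The remaining sum $\Sigma'$ is a sum of Gram matrices, so $\Sigma'\ge0$. With (a), this yields $\Theta^*\Theta\le C\Sigma_S$.

Now project $\Theta\Sigma_S^{-1/2}$ onto the span of $\theta_{1+j/R}$, $0\le j<R$, and onto its orthogonal complement. By (3.3) and (a), the squared Hilbert–Schmidt norm is at most $CR+CdR^{-1-H}$. Take $R=\lceil d^{1/(2+H)}\rceil$.

(c) By scaling, $\Sigma'_{mm}=a_Hn/m$. Off the diagonal, $|\Sigma'_{ml}|\le C\mathsf g(m,l)\le C(d/n)^\alpha$. So $\|\Sigma'-a_HI\|\to0$. Finally, by (3.3),
$$\Big\|\Theta v-\Big(\sum_mv_m\Big)\theta_1\Big\|_{L^2}^2\le Cd(d/n)^{1+H}|v|^2=o(1)|v|^2 .\qquad∎$$

#### 3.2.2 Cubic formulas

For a tensor $K$ on $S^3$, write $|K|_S=|(\Sigma_S^{-1/2})^{\otimes3}K|$. Then $|K|_S\le C|K|$. Define
$$K_S(\mathbf m)=\sum_{k\cdot\mathbf m=0,\ k_1k_2k_3\ne0}\mu(\mathbf m/n;k).$$
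Split it as $K^{\le R}+K^{>R}$ according to $|k|_\infty$. By Lemmas 3.1(a) and 3.2(c),
$$|K_S(\mathbf m)|+|K^{>R}(\mathbf m)|\le C\Omega(\mathbf m),\qquad K^{>R}(\mathbf m)^2\le CR^{-2H}\Omega(\mathbf m).\tag{3.4}$$

**Lemma 3.4.** $\big|\sqrt{6n}\,\sigma_S-|K_S|_S\big|^2\le Cd^{1+1/(2+H)}$.

*Proof.* We estimate the terms of Lemma 3.2(b) that are missing from $K_S$. The error term has squared norm $O(d^3/n^2)=O(1)$. Let $\tilde\theta=\Sigma_S^{-1/2}(\theta_{m/n})_{m\in S}$. Lemma 3.3 gives
$$\Big|\int f\tilde\theta\,dx\Big|\le C\|f\|_{L^2},\qquad\int|\tilde\theta|^2dx\le Cd^{1/(2+H)},\qquad|\tilde\theta(x)|^2\le Cd .$$
After normalization, the term $k=0$ is the tensor $8\int\tilde\theta^{\otimes3}dx$. Its squared norm is at most $C\int|\tilde\theta|^4dx\le Cd^{1+1/(2+H)}$.

In the remaining terms exactly one $k_i$ vanishes, say $k_3$. By (3.2), $\mu(s;k)=\int f_k\theta_{s_3}dx$, where $f_k$ does not depend on $s_3$ and $|f_k|\le C\langle x\rangle^{-\alpha}\langle x+y_1\rangle^{-\alpha}$. So $\|f_k\|_{L^2}\le C|k_1|^{-\alpha}$. Since $k_1$ runs over the nonzero multiples of $m_2/\gcd(m_1,m_2)$, we get $\|\sum_kf_k\|_{L^2}\le C\mathsf g(m_1,m_2)$. The squared $|\cdot|_S$-norm of these terms is therefore at most $C\sum_{m_1,m_2\in S}\mathsf g(m_1,m_2)^2\le Cd$. ∎

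Let $\mathcal K$ be the set of $k\in\mathbb Z^3$ with nonzero coprime entries, $k_1+k_2+k_3=0$ and $k_1>0$. Write $\mu(k)=\mu((1,1,1);k)$, and define $\lambda_H\ge0$ by
$$\bar\mu(k)=\sum_{l\in\mathbb Z\setminus\{0\}}\mu(lk),\qquad\lambda_H^2=\frac1{6a_H^3}\sum_{k\in\mathcal K}\frac{\bar\mu(k)^2}{|k|_\infty}.\tag{3.5}$$
This is finite, since $\sum_k|\mu(k)|<\infty$.

**Lemma 3.5.** *If $S=\{n,\dots,n+d-1\}$, $d\to\infty$ and $d=O(\sqrt n)$, then $\sqrt n\,\sigma_S/d\to\lambda_H$.*

*Proof.* By (3.4) and Lemma 3.1(c), $|K^{>R}|_S\le CR^{-H}d$. Fix $R$ and write $\mathbf m=n\mathbf 1+j$. If $n>3Rd$ and $|k|_\infty\le R$, then $k\cdot\mathbf m=0$ is equivalent to $k_1+k_2+k_3=0$ and $k\cdot j=0$.

Let $T_k$ be the indicator of $k\cdot j=0$ on $\{0,\dots,d-1\}^3$. Two coordinates of a solution determine the third. Hence $|T_k|\le d$, and averaging $T_k$ over one index gives a tensor of norm at most $\sqrt d$. The matrix $(\Sigma^*)^{-1/2}$ differs from $a_H^{-1/2}I$ by a bounded multiple of the averaging projection. Lemmas 3.2(c) and 3.3(c) thus give
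$$|K^{\le R}|_S=a_H^{-3/2}\Big|\sum_{k\in\mathcal K}\ \sum_{0<|l|\le R/|k|_\infty}\mu(lk)\,T_k\Big|+o(d).$$
For distinct $k,k'\in\mathcal K$, the supports of $T_k$ and $T_{k'}$ share only the $d$ constant triples. The integer solutions of $k\cdot j=0$ are $j=u\mathbf 1+v(0,-k_3,k_2)$ with $u,v\in\mathbb Z$. Therefore
$$|T_k|^2=\sum_{v\in\mathbb Z}\big(d-|v|\,|k|_\infty\big)_+\sim d^2/|k|_\infty .$$
Let $n\to\infty$, then $R\to\infty$, and apply Lemma 3.4. ∎

#### 3.2.3 Positivity of $\lambda_H$

The grids $m$ and $2m$ enter $\bar\mu(k)$ with opposite signs, so cancellation has to be excluded.

**Lemma 3.6.** *$\lambda_H>0$ for every $H\in(0,1)$.*

*Proof.* Write $\varphi_o=\varphi_{1,1}$, $\varphi_e=\varphi_{1,0}$ and
$$I_1=\int\varphi_o^2\varphi_e\,w\,dx,\qquad I_2=\int\varphi_o(x)^2\varphi_e(x+1)w(x)\,dx,\qquad I_3=\int\varphi_e^3\,w\,dx .$$
Let $I_{ij}$ be $I_1$ if $k_i,k_j$ have different parities, $I_2$ if both are odd, and $I_3$ if both are even. Suppose that all $|k_i|$ tend to infinity and stay comparable. Dominated convergence on the three cells used in Lemma 3.2(c) gives
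$$\mu(k)=8\sum_{i<j}I_{ij}\,w(k_i)w(k_j)+o(|k|_\infty^{-2\alpha}).\tag{3.6}$$
For even $N\ge2$, the triples $k=(2N,-N-1,-N+1)$ and $k'=(2N+1,-N,-N-1)$ lie in $\mathcal K$. They have the same limiting direction, but their even entries are in different places. The even multiples cancel in the limit of the difference. Since $|\mu(lk)|+|\mu(lk')|\le C|lN|^{-2\alpha}$, we obtain
$$N^{2\alpha}\{\bar\mu(k')-\bar\mu(k)\}\to8w(1)^2(1-2^{-\alpha})(I_1-I_2)\sum_{l\text{ odd}}|l|^{-2\alpha}.$$
Now $\varphi_e(x)-\varphi_e(x+1)=4^H\cos\pi x$. Integration by parts yields
$$I_1-I_2=\frac{2\cdot4^Hw(1)\,\alpha}{9\pi}\int_0^\infty\frac{\sin^9\pi x}{x^{\alpha+1}}\,dx .$$
This is positive, because the integrals over $[j,j+1]$ alternate in sign and decrease strictly in absolute value. Hence $\bar\mu$ does not vanish identically on $\mathcal K$. ∎

### 3.3 Asymptotic expansion of a vector of quadratic forms

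Let $X$ be a standard Gaussian vector, and let $A_1,\dots,A_p$ be symmetric matrices with $2\operatorname{tr}A_iA_j=\delta_{ij}$. Put
$$F_i=X^\top A_iX-\operatorname{tr}A_i,\qquad\beta=\Big\|\sum_iA_i^2\Big\|,\qquad\varepsilon=\beta\sqrt p .$$
We use the notation (2.1), and $\gamma$ is the standard Gaussian measure on $\mathbb R^p$. We may assume that $\sum A_i^2$ is invertible. All constants in this subsection are absolute. The method is to estimate the score of $F$, as Nourdin and Nualart [14] did for the Fisher information.

Let $D$, $\delta$ and $\|\cdot\|_{s,r}$ be the Malliavin derivative, the divergence and the Sobolev norms. We use the following standard facts, whose constants do not depend on any dimension.

- $\|W\|_{s,r}\le C\,E|W|$ for vector-valued polynomials $W$ of bounded degree and fixed $s,r$ (hypercontractivity). Also $\|\delta u\|_{s,2}\le C\|u\|_{s+1,2}$ [15].
- $\int|f-\int f\,d\gamma|\,d\gamma\le C\int|\nabla f|\,d\gamma$. For smooth $f\ge0$, $\int|\nabla f|\,d\gamma\ge\int_0^\infty\mathcal I(\gamma(f>t))\,dt$, where $\mathcal I=\Phi'\circ\Phi^{-1}$ satisfies $\mathcal I(v)/v\to\infty$ as $v\to0$ [11].

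With $A_v=\sum v_iA_i$, we have $|A_v|^2=|v|^2/2$. For arbitrary matrices $W,W_j$,
$$\sum_j|WA_j|^2\le\beta|W|^2,\qquad\Big|\sum_jA_jW_j\Big|^2\le\beta\sum_j|W_j|^2 .\tag{3.7}$$
Since $\kappa_{ijk}=8\operatorname{tr}A_iA_jA_k$, Bessel's inequality and (3.7) give
$$\sum_{j,k}\Big(\sum_iv_i\kappa_{ijk}\Big)^2\le16\beta|v|^2,\qquad\sigma^2\le3p\beta .\tag{3.8}$$
Let $J$ be the matrix with columns $\sqrt2A_iX$, and let $Y=J^\top J-I$ and $\xi=\operatorname{tr}Y^4$. Put $\chi=\chi_0(\xi)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1/32]$ and vanishes on $[1/16,\infty)$. On the support of $\chi$ we have $\|Y\|\le1/2$, and this support is compact.

**Lemma 3.7.** *There is $\varepsilon_0\in(0,1]$ such that the following holds for $\varepsilon\le\varepsilon_0$.*

*(a) $E\xi\le C\varepsilon^2$, $\|D\chi\|_{s,r}\le C_{s,r}\sqrt\beta$ and $P[\chi\ne1]\le C\beta$.*

*(b) Let $s\in\{0,1,2\}$, let $g$ be smooth and vector-valued, and let $W$ be a smooth tensor supported in $\operatorname{supp}\chi$. Then $|E[W\cdot\nabla^sg(F)]|\le C\|W\|_{s,2}\|g(F)\|_2$.*

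*Proof.* (a) The entry $Y_{ij}$ is the centered quadratic form with matrix $C_{ij}=A_iA_j+A_jA_i$. By (3.7), the block matrix $(C_{ij})$ has operator norm at most $2\beta$, and $\sum|C_{ij}|^2\le2p\beta$. Every centered quadratic form $W$ satisfies
$$E[WG]=\tfrac12E[DW\cdot DG].\tag{3.9}$$
Let $\Xi=\sum_a(\partial_aY)^2$, with derivatives in the coordinates of $X$. By (3.9), $E\xi\le\frac32E\operatorname{tr}(Y^2\Xi)$, and so $E\xi\le\frac94E|\Xi|^2$. Now $\Xi_{ik}=4X^\top(\sum_jC_{ij}C_{jk})X$. Hence
$$v^\top E[\Xi]v=4\sum_j|A_vA_j+A_jA_v|^2\le8\beta|v|^2,\qquad\sum_{i,k}\operatorname{Var}\Xi_{ik}\le Cp\beta^3 .$$
This proves $E\xi\le C\varepsilon^2$.

The derivative of $J$ in a unit direction has Euclidean norm at most $\sqrt{2\beta}$. Thus $|D\xi|\le C\sqrt\beta\,|Y^3|\,\|J\|\le C\sqrt\beta(1+\xi)$. Hypercontractivity gives the bound on $D\chi$. The Poincaré and Chebyshev inequalities give the last bound once $E\xi\le1/64$.

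(b) Call a matrix function $G$ tame if $|(D^sG)v|\le C|v|$ on $\operatorname{supp}\chi$ for all vectors $v$ and $s\le2$. By Leibniz's rule, products of tame functions are tame, and so are their inverses when bounded in operator norm. Both $J$ and $J^\top$ are tame, since they are linear, $|(DJ)v|=|v|$ and $|(DJ^\top)v|^2\le2\beta|v|^2$. So $G=2^{-1/2}J(J^\top J)^{-1}$ is tame.

For $\mathbb R^p$-valued $W$ and scalar $g$,
$$E[W\cdot\nabla g(F)]=E[\delta(GW)g(F)],\qquad\|\delta(GW)\|_{s,2}\le C\|W\|_{s+1,2}\quad(s=0,1).$$
The support is preserved. Apply this once or twice, and sum squares over the remaining indices. ∎

Let $L$ be the density, with respect to $\gamma$, of the image of $\chi\,dP$ under $F$. It is smooth with compact support, since $F$ is a submersion near $\operatorname{supp}\chi$. Also $1-C\beta\le\int L\,d\gamma\le1$.

**Lemma 3.8.** *Let $\eta=\varepsilon+\sqrt\beta+\sigma\sqrt\varepsilon$. If $\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is small enough, then*
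$$\int|\nabla L-L\nabla q|\,d\gamma\le C\eta,\qquad\int L|\nabla q|^2d\gamma\le C\sigma^2 .$$

*Proof.* Repeated indices are summed, and test functions are evaluated at $F$. Put $r=2^{-1/2}J^\top D\chi$, so that $\|r\|_{2,4}\le C\sqrt\beta$. Let $Y_{ijk}$ be the centered version of $2X^\top C_{ij}A_kX$. By (3.9),
$$E[\chi F_jh]=E[\chi\,\partial_jh+\chi Y_{jl}\partial_lh+r_jh],\tag{3.10}$$
$$E[\chi Y_{ij}h]=E\big[\chi(\tfrac12\kappa_{ijk}+Y_{ijk})\partial_kh+\tfrac12(DY_{ij}\cdot D\chi)h\big].$$
By (3.7), $\sum EY_{ijk}^2\le C\varepsilon^2$ and $E|Y|^2\le Cp\beta$. So the tensors $\chi Y_{ijk}$ and $DY_{ij}\cdot D\chi$ have Sobolev norms $O(\varepsilon)$. For a smooth vector field $g$, Lemma 3.7(b) gives
$$E[\chi(F\cdot g-\operatorname{div}g)]=\tfrac12\kappa_{ijk}E[\chi\,\partial_{jk}g_i]+O(\varepsilon+\sqrt\beta)\|g(F)\|_2 .\tag{3.11}$$
Two more applications of (3.10) show that $E[\chi(F_jF_k-\delta_{jk})g_i]-E[\chi\,\partial_{jk}g_i]$ equals
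$$E\big[\chi Y_{jl}\partial_{kl}g_i+\chi F_jY_{kl}\partial_lg_i+r_j\partial_kg_i+F_jr_kg_i+\chi Y_{jk}g_i\big].$$
Contract this with $\kappa_{ijk}$. Since $\|Y\|\le\xi^{1/4}$, the first two coefficient tensors have Sobolev norms $O(\sigma\sqrt\varepsilon)$ by hypercontractivity. The next two are $O(\sigma\sqrt\beta)$. So is the last, by the second inequality of (3.7). As $\beta\le\varepsilon$,
$$\tfrac12\kappa_{ijk}E[\chi\,\partial_{jk}g_i]=E[\chi\nabla q\cdot g]+O(\sigma\sqrt\varepsilon)\|g(F)\|_2 .\tag{3.12}$$
The left side of (3.11) is $\int g\cdot\nabla L\,d\gamma$, so the first assertion follows by duality.

Next take $g=\nabla q$ in (3.12) and apply Lemma 3.7(b) to its left side. This gives $E[\chi|\nabla q|^2]\le C\sigma\|\nabla q(F)\|_2$. By hypercontractivity, $E[(1-\chi)|\nabla q|^2]\le C\sqrt\beta\|\nabla q(F)\|_2^2$. Hence $\|\nabla q(F)\|_2\le C\sigma$ for small $\varepsilon_0$. ∎

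In parts (b)–(d) of the next statement, $F$ runs through a sequence, and the dimensions may vary.

**Proposition 3.9.**

*(a) If $\varepsilon\le\varepsilon_0$, then $\sup_{|f|\le1}|E[f(F)]-\int f(1+q)\,d\gamma|\le C(\varepsilon+\sqrt\beta+\sigma^{3/2})$.*

*(b) If $\beta/\sigma^2\to0$, then under $\gamma$ the variable $q/\sigma$ is asymptotically standard normal. It is asymptotically independent of any polynomials $Q$ of degree at most two with mean zero and variance one.*

*(c) If $\varepsilon\to0$ and $\sigma\to\sigma_\infty\in(0,\infty)$, then $d_{TV}(F,\gamma)\to2\Phi(\sigma_\infty/2)-1$. The infimum of the distance over all Gaussian laws has the same limit.*

*(d) If $d_{TV}(F,\gamma)\to0$, then $\sigma\to0$.*

*Proof.* (a) Since $\int q^2d\gamma=\sigma^2$, we may assume $\sigma\le1$. Lemma 3.8 gives $\int|\nabla L|\,d\gamma\le C(\eta+\sigma)$, and hence the same bound for $\int|L-1|\,d\gamma$. By the Schwarz inequality,
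$$\int|L-1-q|\,d\gamma\le C\eta+C\int|L-1|\,|\nabla q|\,d\gamma\le C\eta+C\sigma(\eta+\sigma)^{1/2}.$$
The right side is at most $C(\varepsilon+\sqrt\beta+\sigma^{3/2})$, and $E[1-\chi]\le C\beta$.

(b) Let $\tilde q=q/\sigma$. By (3.8), contraction with $\kappa/\sigma$ over one or two indices has operator norm at most $4\sqrt\beta/\sigma$. The product formula then gives $|\nabla\tilde q|^2\to3$ and $\nabla\tilde q\cdot\nabla Q\to0$ in $L^2(\gamma)$. As $\tilde q$ is in the third chaos, $\Psi(t,s)=\int e^{it\tilde q+isQ}d\gamma$ satisfies $\partial_t\Psi=-t\Psi+o(1)$ locally uniformly. So $\Psi(t,s)=e^{-t^2/2}\Psi(0,s)+o(1)$.

(c) For $u>1$, let $f=\min(Le^{-q},u)\cdot\{0\vee(q+u^2+1)\wedge1\}$. By Lemma 3.8 and Chebyshev's inequality,
$$\int|\nabla f|\,d\gamma\le Ce^{u^2}\eta+C\sigma^2/u .$$
This tends to zero if $u\to\infty$ slowly enough. Since $L$ and $q$ are tight under $\gamma$, we have $\gamma(f\ne Le^{-q})\to0$. So $Le^{-q}$ differs from a bounded sequence of constants by $o(1)$ in probability.

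The integrals $\int|\nabla L|\,d\gamma$ are bounded and $\gamma(L>t)\le1/t$. By the isoperimetric inequality, $L$ is therefore uniformly integrable. Together with (b) and $\int L\,d\gamma\to1$, this identifies the constants:
$$L-e^{q-\sigma^2/2}\to0\quad\text{in }\gamma\text{-probability}.$$
Let $\ell(t)=\lim\gamma(L>t)$, a log-normal tail. Then $1-d_{TV}(F,\gamma)\to\int_0^1\ell\,dt=2-2\Phi(\sigma_\infty/2)$.

Consider any other sequence of Gaussian laws. Degenerate ones are singular to $L\,d\gamma$. The others have densities $L'$ that are increasing functions of polynomials $Q$ as in (b). By Carbery and Wright [3], $\sup_y\gamma(|Q-y|\le t)\le C\sqrt t$. Hence, along subsequences, the joint distribution function of $(\tilde q,Q)$ converges uniformly to a product. With uniform integrability, this gives
$$\int\min(L,L')\,d\gamma=\int_0^\infty\ell(t)\gamma(L'>t)\,dt+o(1)\le\int_0^1\ell(t)\,dt+o(1).$$
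The inequality holds because $\ell$ decreases, while $\gamma(L'>t)$ is at most one and has integral one.

(d) The polynomials $\tilde q(F)$ are tight. By hypercontractivity and the Paley–Zygmund inequality, they are bounded in $L^2$. Since $E[\tilde q(F)]=\sigma$ and $\int\tilde q\,d\gamma=0$, we get $\sigma=O(d_{TV}(F,\gamma)^{1/2})$. ∎

### 3.4 Proof of Proposition 2.1

The covariance bound is Lemma 3.3(a). The correlations of the second differences on each grid are summable. So each $U_m$ is a centered quadratic form whose matrix has operator norm at most $Cn^{-1/2}$. Let $U=(U_m)_{m\in S\cup2S}$, with covariance matrix $\Sigma_U$. By Lemma 3.3(a), both $\Sigma_U^{-1/2}U$ and $\Sigma_S^{-1/2}M_S$ fit Section 3.3, with
$$\beta\le Cd/n,\qquad\varepsilon\le Cd^{3/2}/n .\tag{3.13}$$
Choose $c_0$ so that $\varepsilon\le\varepsilon_0$ for both vectors. Let $\chi$ be the truncation for the first.

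Take $\ell\in C_c^\infty(\mathbb R)$ with $|\ell'|\le1/2$ and $\ell(u)=\log(1+u)-u$ near zero. For $0\le t\le1$, put
$$h_m(x)=\sqrt n\{\ell(x/\sqrt n)+\log(1-1/m)\},\qquad T_t(x)=(x_m+th_m(x_m))_m .$$
For smooth $f$, we have $\partial_t(f\circ T_t)=b_t\cdot\nabla(f\circ T_t)$. The components $b_{t,m}=h_m/(1+th_m')$ satisfy $|b_{t,m}|+|b_{t,m}'|\le Cn^{-1/2}(1+x_m^2)$. Thus $\|\chi\Sigma_U^{-1/2}b_t(U)\|_{1,2}\le C\sqrt{d/n}$. Apply Lemma 3.7 and integrate in $t$ to obtain $d_{TV}(T_1U,U)\le C\sqrt{d/n}$.

Outside an event of probability $O(d/n)$, all $|U_m|/\sqrt n$ are smaller than a fixed small constant. On that set the cutoffs in $\ell$ and in $\widehat H_m$ are inactive. Since $E[V_m]=(4-4^H)m^{-2H}(m-1)$, there $Z_m=(T_1U)_m-(T_1U)_{2m}$ for all $m\in S$. ∎

### 3.5 Proof of Theorems 2.2 and 2.3

The bound on $\mathcal E(S)$ in Theorem 2.3 follows from Propositions 2.1 and 3.9(a) and (3.13). The bound $\sigma_S^2\le Cd^2/n$ comes from (3.8). The other bound on $\sigma_S^2$ follows from Lemma 3.4 and (3.4). As $2\Delta(S)\le\mathcal E(S)+\sigma_S$, Theorem 2.3 is proved.

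Now let $S$ be as in Theorem 2.2, with $\tau<\infty$. Lemmas 3.5 and 3.6 give $\sigma_S\sim\lambda_Hd/\sqrt n$, so $\beta/\sigma_S^2=O(1/d)\to0$.

If $\tau=0$, Theorem 2.3 gives $\mathcal E(S)=o(\sigma_S)$. By Proposition 3.9(b),
$$\Delta(S)=\tfrac12\int|q_S|\,d\gamma+o(\sigma_S)\sim\sigma_S/\sqrt{2\pi}.$$

If $0<\tau<\infty$, the two limits follow from Propositions 2.1 and 3.9(c). By Proposition 3.9(b), the mass of the negative part of $p_S$ has a positive limit. Hence $\liminf\mathcal E(S)>0$.

If $\tau=\infty$, restrict $S$ to its first $\lfloor\tau'\sqrt n\rfloor$ elements, use monotonicity of $\Delta^*$, and let $\tau'\to\infty$. ∎

### 3.6 Proof of Theorem 2.4

By Lemma 3.1(b), triples with a repeated entry contribute at most $Cd$ to $\mathcal A(S)$. With Lemma 3.1(a) and (c), this gives $E[\mathcal A(S)]\le C(\rho^3n^2+\rho n)$. Sufficiency now follows from Theorem 2.3 and Markov's inequality.

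For necessity, fix $k^*\in\mathcal K$ with $\bar\mu(k^*)\ne0$, by Lemma 3.6. By Lemma 3.2(c), there are $\delta\in(0,1)$ and $R_0$ such that
$$\Big|\sum_{0<|l|\le R/|k^*|_\infty}\mu(s;lk^*)\Big|\ge\frac{|\bar\mu(k^*)|}2\qquad\big(R\ge R_0,\ s\in[1,1+\delta]^3,\ k^*\cdot s=0\big).\tag{3.14}$$
Suppose that $\rho n$ is not $o(n^{2/3})$. Since $\Delta$ is monotone, we may pass to a subsequence and thin out $S$. So assume that $S$ is sampled from $\mathbb J=\mathbb I_n\cap[n,(1+\delta)n]$ with $\rho=\rho_0n^{-1/3}$, where $0<\rho_0\le c_0$. Then $d\le c_0n^{2/3}$ with probability tending to one. Put $e_n=\rho^3n^2=\rho_0^3n$.

*Step 1: the Euclidean norm.* As in Lemma 3.5, asymptotically $(\delta n)^2/|k^*|_\infty$ triples in $\mathbb J^3$ satisfy $k^*\cdot\mathbf m=0$. For fixed $R$, only $O(n)$ of them have a repeated entry or satisfy a non-proportional relation with $|k|_\infty\le R$. Call the others good.

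Each integer lies in $O(n)$ good triples, and each pair in $O(1)$. So the number of good triples in $S^3$ has variance $O(\rho^5n^3+\rho^3n^2)=o(e_n^2)$. By (3.14), with probability tending to one,
$$|K^{\le R}|^2\ge c_1e_n,$$
where $c_1>0$ does not depend on $R$. On the other hand, (3.4) and Lemma 3.1 give
$$E|K^{>R}|^2\le CR^{-2H}e_n+C\rho n .$$

*Step 2: the normalization.* Let $\Pi$ be the spectral projection of $\Sigma_S$ for the eigenvalues above $\Lambda$. Since $\operatorname{tr}\Sigma_S\le Cd$, its rank is at most $Cd/\Lambda$. Write $\Pi_1=\Pi\otimes I\otimes I$. By symmetry of $K^{\le R}$,
$$\Lambda^{3/2}|K_S|_S\ge|(I-\Pi)^{\otimes3}K_S|\ge|K^{\le R}|-|K^{>R}|-3|\Pi_1K^{\le R}| .$$
Let $K^k$ be the part of $K_S$ due to a single $k$. Let $n_k(m)$ count the pairs $(m_2,m_3)\in S^2$ with $k\cdot(m,m_2,m_3)=0$. The slices $K^k(m,\cdot,\cdot)$ have disjoint supports, so
$$|\Pi_1K^k|^2\le C\sum_{m\in S}\Pi_{mm}n_k(m)\le C(d/\Lambda)^{1/2}\Big(\sum_{m\in S}n_k(m)^2\Big)^{1/2}.$$
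For given $m$ there are at most $n$ possible pairs, and each meets $O(1)$ others. Only $O(1)$ of them contain $m$ or have equal entries. Hence $E[n_k(m)^2\mid m\in S]\le C(\rho^2n)^2$. By the Schwarz inequality,
$$E|\Pi_1K^{\le R}|^2\le C_R\Lambda^{-1/2}e_n .$$

Choose $R$ large, and then $\Lambda$ large. By Markov's inequality, there is $c_2>0$ such that $|K_S|_S^2\ge c_2n$ with probability at least $1/2$. The error in Lemma 3.4 is $o(n)$, since $1+1/(2+H)<3/2$. So $\sigma_S$ stays away from zero on this event. By Propositions 3.9(d) and 2.1, so does $\Delta(S)$. ∎

## 4 Numerical value for Brownian motion

Let $H=1/2$, so that $w(x)=2/(\pi x)^2$. Decompose the product of the $w$'s in (3.1) into partial fractions. The simple poles contribute nothing, because the product of the $\varphi$'s is even about every integer. Hence (3.6) holds with no error term. In the same way, $a_{1/2}=4\sum_{k\ne0}w(k)\int\varphi_{1,k}^2w\,dx$.

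For a $2$-periodic function $f$ vanishing to second order at $0$, the partial fraction expansion of $\sin^{-2}$ [6, §1.42] gives $\int fw\,dx=\frac12\int_0^2f(x)\sin^{-2}(\pi x/2)\,dx$. We obtain
$$I_1=\frac7{32},\qquad I_2=\frac1{16},\qquad I_3=-\frac{93}{64},\qquad a_{1/2}=2 .$$
The sum $a_H+b_H$ is the asymptotic variance $G_\infty$ of [12], which equals $3$ here. So the Gaussian limit of $(Z_n,Z_{n+1})$ has correlation $1/3$.

Every $k\in\mathcal K$ has exactly one even entry. If it is $k_1$, then
$$\bar\mu(k)=\frac{39(k_2^2+k_3^2)-11k_1^2}{480\,(k_1k_2k_3)^2}.$$
Summing (3.5) gives $\lambda_{1/2}\approx0.0053$. About 96% of $\lambda_{1/2}^2$ comes from the relations $2m_1=m_2+m_3$ and $3m_1=2m_2+m_3$ and their permutations. The constant is small, so the transition of Theorem 2.2 is an asymptotic phenomenon, far beyond the sample sizes simulated in [12].
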